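\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ob}[1]{\langle #1\rangle}
\newcommand{\rk}{\operatorname{rk}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Promise and Limitations of Global Information in Supervised Graph Summarization: The Optimal Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervised graph summarization asks for $k$ of $n$ vertices whose induced subgraph has the largest mutual information with a class label. Neshatfar, Magner and Yasaei Sekeh showed that optimal transport compression with locally defined parameters can fail at this task. They asked whether more global information allows a better balance between efficiency and information preservation. We answer this question for methods that can evaluate the objective exactly on induced subgraphs of any size, when edges and attributes are independent given the class. The best approximation ratio attainable in polynomial time is
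\[
\Theta\!\left(\sqrt{n\log\log n}\,/\log n\right).
\]
To retain a constant fraction of the optimal information instead, it is necessary and sufficient to enlarge the summary by a factor $n^{1/3+o(1)}$. Both lower bounds are unconditional. They persist when the method also knows the information carried by every set of edges and attributes on boundedly many vertices. Both upper bounds hold whenever information is submodular in the observed edges and attributes. It follows that no transport parameters computed from polynomially many such values are even approximately information monotone, and that one parameter pair attains the optimal worst-case ratio at all compression ratios simultaneously.
\end{abstract}

\section{Introduction}

Graph summarization replaces each graph of a dataset by a smaller one that still serves a downstream task. When the task is classification and the graphs share a vertex set, a natural summary is the subgraph induced by a fixed set $U$ of $k$ vertices. Neshatfar, Magner and Yasaei Sekeh~\cite{NMS} proposed choosing $U$ to maximize the mutual information (MI) between this subgraph and the class label. Their method supplies the MI of individual attributes and related statistics of individual edges to the optimal transport (OT) compression scheme of Garg and Jaakkola~\cite{GJ}. They argued that such local parameters can lose essentially all of the information, and left open what can be gained from more global ones at a reasonable cost.

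Some assumption on the data is needed. If the label is the parity of the attributes of $k$ unknown vertices, then no set missing one of them carries any information. The standard assumption is that the observations are independent given the class, as in the constructions of~\cite{NMS}. Then MI is submodular in the set of observations~\cite{KG}. If only vertex attributes are informative, the greedy algorithm retains a $1-1/e$ fraction of the optimum~\cite{NWF}, and this is best possible for submodular functions given by an oracle~\cite{NW}. Edges change the problem: an edge is observed only when both endpoints are kept, so the objective is no longer submodular in the vertices.

Two explicit special cases are well studied. If the information of the edges is additive, the problem is Densest $k$-Subgraph. It has an $O(n^{1/4+\varepsilon})$-approximation~\cite{BCCFV}, and it is hard to approximate within $n^{1/(\log\log n)^{O(1)}}$ under the Exponential Time Hypothesis~\cite{Man}. If groups of edges carry identical information, finding a smallest fully informative summary is Min-Rep, which has an $O(n^{1/3}\log^{2/3}n)$-approximation~\cite{CHK}. Polynomial hardness for problems of this kind is a long-standing conjecture; see~\cite{DM}. Both algorithms read the underlying graph, which an evaluator of MI does not provide. Polynomial oracle lower bounds are known for broader classes of set functions~\cite{MSV}, for noisy oracles~\cite{HS}, and for oracles restricted to small sets~\cite{DGS}. None of these applies to exact values of our objective.

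{\bf The goals of the present work:}
\begin{itemize}
\item \emph{Determine how much information an efficient method can guarantee} when it may evaluate the objective on subgraphs of any size.
\item \emph{Determine how much larger a summary must be} in order to compete with the best summary of size $k$.
\item \emph{Decide whether the limitations of OT compression are due to locality, to the transport framework, or to the problem itself.}
\end{itemize}

{\bf Contributions:}
In Section~\ref{sec:form} we prove a lower bound that needs no complexity assumption (Theorem~\ref{thm:lower}). We construct data containing a highly informative clique, although the objective depends only on $|U|$ for every set $U$ that a method is likely to find. Hiding a random set from an oracle is a classical technique~\cite{NW,MSV,SF}. The difficulty here is that every edge of the hidden clique carries information of its own. We cancel this contribution \emph{exactly}, at all sizes of $U$ at once, by redundancy among the other observations.

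In Section~\ref{sec:alg} we give matching algorithms. They rest on the fact that such cancellation has a cost at every scale: unless a good summary is easy to find, second differences of the objective reveal the informative edges. This determines the optimal ratio up to a constant factor for every $k\le n^{3/5}$, and in the worst case over all $k$ (Theorem~\ref{thm:upper}, Corollary~\ref{cor:main}). It also shows that a summary larger by a factor $O(n^{1/3})$ retains any fixed fraction below $1$ of the optimum (Theorem~\ref{thm:cover}), which is optimal up to a logarithm. This extends the exponent of~\cite{CHK} from explicit Min-Rep instances to all submodular objectives given as black boxes. The last step of our method, which examines the neighborhood of one guessed vertex, follows~\cite{FKP,CHK}.

In Section~\ref{sec:ot} we show that the limitation belongs to the problem. Global parameters cannot make OT compression information monotone, but suitable parameters make it as good as any other method in our model (Theorem~\ref{thm:ot}).

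\section{Limitations of our approach}

Our lower bound concerns methods that access the data through the queries of Definition~\ref{def:query}. It does not cover methods that fit a model to samples. It also does not cover queries for the joint information of two large overlapping subgraphs, which would expose the hidden set in our instances. The hard instances have edge weights from a large finite alphabet. They have either exponentially many classes and conditionally independent observations, or two classes and only the weaker property of Definition~\ref{def:dr}.

Our algorithms assume exact values of the objective and unit-cost arithmetic on them. Their running times are polynomials of high degree, and we report no experiments.

\section{Problem formulation}\label{sec:form}

{\bf Supervised graph summarization.}
Let $V$ be a set of $n$ vertices. A data distribution is the joint law of a class label $C$, an attribute $X_v$ for each vertex, and a variable $G_{uv}$ (an indicator or a weight) for each unordered pair. All variables take finitely many values. For $U\subseteq V$, let $\ob U$ be the family of subsets of $U$ of size one or two. We call its members \emph{observations}, and put $Y_{\{v\}}=X_v$ and $Y_{\{u,v\}}=G_{uv}$. For $F\subseteq\ob V$ and $U\subseteq V$ define
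\[
f(F)=I(Y_F;C),\qquad g(U)=f(\ob U)=I\big((G[U],X[U]);C\big),\qquad \OPT=\max_{|U|\le k}g(U).
\]
The function $f$ is monotone and $f(\emptyset)=0$. We write $f(F\mid F')=f(F\cup F')-f(F')$, $U+u=U\cup\{u\}$, $U-u=U\setminus\{u\}$ and $x^+=\max\{x,0\}$. Throughout, $k\ge2$ and $n$ exceeds an absolute constant.

\begin{definition}[Diminishing returns]\label{def:dr}
A data distribution has \emph{diminishing returns} if $f$ is submodular.
\end{definition}

This holds if the observations are independent given $C$. In that case $f(F)$ is the entropy of $Y_F$ minus an additive function of $F$.

\begin{definition}[Queries]\label{def:query}
An \emph{objective query} names any $U\subseteq V$ and receives $g(U)$. An \emph{$r$-local query} names any $F\subseteq\ob U$ with $|U|\le r$ and receives $f(F)$.
\end{definition}

For example, $I(X_v;C)$, $I(X_v;C\mid X_w)$ and $I(G_{uv};C)$ are all obtained from $2$-local queries. Our bounds are expressed through the functions
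\begin{equation}\label{eq:Gamma}
\omega(\mu)=e+\frac{\ln n}{\mu},\qquad a(\mu)=\frac{\ln n}{\ln\omega(\mu)},\qquad \Gamma(\mu)=a(\mu)+\mu\ln n .
\end{equation}
We always have $\mu\ge1/n$, so that $\omega\le n^2$, $\;1/2\le a\le\ln n$ and $\omega^a=n$.

The hardness argument of~\cite{NMS} adds up the information of individual edges. This step is not valid, since their binary label carries at most one bit in total, and we do not rely on it. In the following theorem the method may return $K\ge k$ vertices, while $\OPT$ still refers to $k$ vertices.

\begin{theorem}[Unconditional hardness]\label{thm:lower}
Let $t,r\ge1$ and $2\le k\le K\le n$ be integers with $kr\le n^{9/10}$. Consider a randomized algorithm, with unlimited computation, that makes at most $n^t$ objective and $r$-local queries and returns a set $U$ with $|U|\le K$. There is a data distribution with conditionally independent observations on which
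\[
\E\, g(U)\le c\,t(t+r)\,\frac{K}{k^2}\,\Gamma\!\left(\frac{kK}{n}\right)\cdot\OPT ,
\]
where $c$ is an absolute constant. The same bound holds for some distribution with two equiprobable classes and diminishing returns.
\end{theorem}

\noindent{\it Proof:}
We build one distribution for every $k$-set $H\subseteq V$. For a set $U$ we write $s=|U|$ and $h=|U\cap H|$.

\emph{Step 1: typical sets.}
Put $\tau=t+3$. For $1\le\theta\le k-1$ let
\[
\sigma_\theta=\frac{\theta n}{ek}\,n^{-\tau/\theta}.
\]
Call $U$ \emph{typical} if, for every $\theta$, either $h\le\theta$ or $s>\sigma_\theta$. If $U$ is fixed, $s\le\sigma_\theta$, and $H$ is uniformly random, then
\[
\Pr[h\ge\theta]\le\binom s\theta\Big(\frac kn\Big)^{\theta}\le\Big(\frac{esk}{\theta n}\Big)^{\theta}\le n^{-\tau}.
\]
Hence a fixed set fails to be typical with probability at most $kn^{-\tau}$.

Let $r_\theta=r+\theta-1$. Let $d_\theta$ be the largest of $1,2,4,\dots$ with $r_\theta+d_\theta\le\sigma_\theta$, and let $d_\theta=1$ if there is none. Put $s_\theta=r_\theta+d_\theta$. Every typical set satisfies
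\begin{equation}\label{eq:ramp}
(h-\theta)^+\,\frac{(\min\{s,s_\theta\}-r_\theta)^+}{d_\theta}=(h-\theta)^+\,\mathbf 1[s>r_\theta].
\end{equation}
This is clear if $h\le\theta$ or $d_\theta=1$. In the remaining case $s>\sigma_\theta\ge s_\theta$, and both sides equal $h-\theta$.

\emph{Step 2: the distribution.}
Take a finite field $\F$ containing distinct elements $\xi_v$, $v\in V$, and let $\nu_j(v)=(1,\xi_v,\dots,\xi_v^{j-1})\in\F^j$. Any $s$ of these vectors span a space of dimension $\min\{s,j\}$. Let $e_u$ be the standard basis of $\F^V$. We define maps $\phi_0,\dots,\phi_{k-1}$ from ordered pairs $(u,v)\in V\times V$, including those with $u=v$, to vector spaces over $\F$. Let $\rk_\theta(U)$ be the dimension of the span of $\phi_\theta(U\times U)$.

The map $\phi_0$ plants the clique. Fix a linear order on $V$. If $u,v\in H$ and $v<u$, let $\phi_0(u,v)$ be a new basis vector used by no other pair. Otherwise let $\phi_0(u,v)=e_u\otimes\nu_r(v)$. Different values of $u$ contribute independent subspaces. If $u\in U$ has $i$ new basis vectors among its pairs in $U\times U$, its subspace has dimension
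\[
i+\min\{s-i,r\}=\min\{s,r\}+\min\{i,(s-r)^+\}.
\]
Here $i=0$ for $u\notin H$, and $i$ runs through $0,\dots,h-1$ on $U\cap H$. Therefore
\begin{equation}\label{eq:rk0}
\rk_0(U)=s\min\{s,r\}+\sum_{i=0}^{h-1}\min\{i,(s-r)^+\}
=s\min\{s,r\}+\sum_{\theta=1}^{k-1}(h-\theta)^+\,\mathbf 1[s>r_\theta].
\end{equation}

The other maps supply the redundancy. They are variants of the bipartite rigidity matroid~\cite{KNN}. For $\theta\ge1$ define a linear map $\alpha_\theta:\F^V\to\F^\theta\oplus\F^V$ by $\alpha_\theta(e_u)=(\nu_\theta(u),0)$ for $u\in H$ and $\alpha_\theta(e_u)=(0,e_u)$ for $u\notin H$. Let
\[
\phi_\theta(u,v)=\big(\alpha_\theta(e_u)\otimes\nu_{s_\theta}(v),\ \ e_u\otimes\nu_{r_\theta}(v)\big).
\]
Let $L$ be the span of $\{\nu_{s_\theta}(v):v\in U\}$, and let $P$ be the projection of $L$ to its first $r_\theta$ coordinates. The span of $\phi_\theta(U\times U)$ is the image of $\F^U\otimes L$ under $(\alpha_\theta\otimes\mathrm{id},\,\mathrm{id}\otimes P)$. The kernel of this map is $\ker(\alpha_\theta|_{\F^U})\otimes\ker P$. The two factors have dimensions $(h-\theta)^+$ and $(\min\{s,s_\theta\}-r_\theta)^+$, so
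\begin{equation}\label{eq:rktheta}
\rk_\theta(U)=s\min\{s,s_\theta\}-(h-\theta)^+(\min\{s,s_\theta\}-r_\theta)^+ .
\end{equation}

Let $N=\max_\theta d_\theta$. Form the direct sum of $N$ copies of the target space of $\phi_0$ and $N/d_\theta$ copies of the target space of each $\phi_\theta$. The class $C$ is a uniformly random linear functional on this sum. The attribute $X_u$ lists the values of $C$ on all copies of the vectors $\phi_\theta(u,u)$, $0\le\theta<k$. The weight $G_{uv}$ lists its values on all copies of $\phi_\theta(u,v)$ and $\phi_\theta(v,u)$.

The observations are functions of $C$, so they are conditionally independent. Moreover $f(F)$ is the entropy of $Y_F$. In units of $\log|\F|$, this is the dimension spanned by the vectors listed in $F$. Thus
\[
g(U)=N\Big(\rk_0(U)+\sum_{\theta\ge1}\frac{\rk_\theta(U)}{d_\theta}\Big),\qquad\text{and}\qquad \OPT\ge g(H)\ge N\binom k2 .
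\]

\emph{Step 3: the queries do not reveal $H$.}
By \eqref{eq:ramp}--\eqref{eq:rktheta}, all terms involving $h$ cancel on a typical set, and
\[
g(U)=g_0(s):=Ns\Big(\min\{s,r\}+\sum_{\theta=1}^{k-1}\frac{\min\{s,s_\theta\}}{d_\theta}\Big).
\]
If $s\le r$, then $\rk_\theta(U)=s^2$ for every $\theta\ge0$. So all vectors listed in $\ob U$ are independent, and the answer to an $r$-local query does not depend on $H$.

Fix the coins of the algorithm and answer its objective queries by $g_0$. Its queries and its output are then at most $n^t+1$ sets that do not depend on $H$. For uniformly random $H$, all of them are typical except with probability $(n^t+1)kn^{-\tau}\le2n^{-2}$. When they are typical, the true run coincides with this one. Since $g_0$ is increasing, averaging over the coins shows that some $H$ satisfies
\begin{equation}\label{eq:ratio}
\frac{\E\,g(U)}{\OPT}\le\frac{4K\Psi}{k^2}+\frac2{n^2},\qquad\text{where }\ \Psi=r+\sum_{\theta=1}^{k-1}\frac{\min\{K,s_\theta\}}{d_\theta}.
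\end{equation}

\emph{Step 4: estimating $\Psi$.}
Let $\mu=kK/n$, $a=a(\mu)$ and $\omega=\omega(\mu)$. First suppose $\sigma_\theta<2r_\theta$. As $r_\theta\le r\theta$, this forces $n^{\tau/\theta}>n/(2ekr)\ge n^{1/11}$, so $\theta<11\tau$. Each such term is at most $r_\theta+1$, and together they contribute $O(t(t+r))$.

For every other $\theta$ we have $s_\theta\le\sigma_\theta$ and $d_\theta\ge(\sigma_\theta-r_\theta)/2\ge\sigma_\theta/4$. Its term is therefore at most
\[
4\min\{1,K/\sigma_\theta\}=4\min\{1,\ e\mu n^{\tau/\theta}/\theta\}.
\]
We sum over three ranges.
\begin{itemize}
\item The terms with $\theta<2\tau a$ contribute $O(ta)$.
\item For $2\tau a\le\theta<\tau\ln n$ we have $n^{\tau/\theta}\le\sqrt\omega$. These terms contribute $O(\mu\sqrt\omega\,\ln n/a)=O(\mu\sqrt\omega\ln\omega)=O(\mu\omega/\ln\omega)=O(\mu+a)$.
\item For $\theta\ge\tau\ln n$ we have $n^{\tau/\theta}\le e$. These terms contribute $O(\mu\ln n)$.
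\end{itemize}
Hence $\Psi=O(t(t+r)\Gamma(\mu))$, and \eqref{eq:ratio} proves the first claim.

\emph{Step 5: two classes.}
In the units above, $f$ is integer valued with maximum $M=g(V)$. Since $V$ is typical, $M$ does not depend on $H$. Let $C'$ be a fair bit, and let $J$ be uniform on $\{1,\dots,M\}$ and independent of it. Every monotone access structure has a perfect secret sharing scheme~\cite{ISN}, in which authorized sets determine the secret and all other sets are independent of it. Let each observation consist of $J$ and its share of $C'$ for the structure $\{F:f(F)\ge J\}$. Then $F$ carries exactly $f(F)/M$ bits about $C'$. This function is submodular, and Steps 3 and 4 apply to it unchanged. \qed

\medskip
Take $k=K=\lceil\sqrt n\,\rceil$. Then even $2^{n^{o(1)}}$ queries with locality $r=n^{o(1)}$ leave a ratio of $n^{1/2-o(1)}$.

\section{Graph Summarization via Second Differences}\label{sec:alg}

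This section uses only objective queries, and only the facts that $f$ is monotone and submodular with $f(\emptyset)=0$. Fix an optimal set $H$ with $|H|=k$. Subadditivity gives $\OPT\le g(V)\le n^2\,\OPT$, and we may assume $\OPT>0$. ``With high probability'' means with probability $1-2^{-\Omega(n)}$.

\subsection{Preliminaries: certificates and greedy completion}

Order any set $F_0$ of observations, and let $z_e$ be the marginal value of $e$ given its predecessors. By submodularity,
\begin{equation}\label{eq:xos}
z\ge0,\qquad z(F_0)=f(F_0),\qquad f(F)\ge z(F\cap F_0)\ \text{ for all }F .
\end{equation}
A \emph{certificate} is a nonnegative weighting $z$ of $\ob H$ such that $f(F)\ge z(F\cap\ob H)$ for all $F$. Let $\deg_z(v)$ be the total weight of the observations containing $v$.

For $x\in[0,1]^V$, the routine $\textsc{Complete}(x)$ repeats the following $n^8$ times and returns the best result. It draws a set $R$ containing each $v$ independently with probability $x_v$, and discards it if $|R|>3k$. It then adds to $R$, $k$ times, a vertex that increases $g$ the most.

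\begin{lemma}\label{lem:basic}
\emph{(a)} Given $W$ with $|W|\le4k$, one can find $U$ with $|U|\le k$ and $g(U)\ge g(W)/144$.

\emph{(b)} Let $z$ be a certificate, let $\sum_vx_v\le k$, and put $Z=\frac12\sum_{v\in R\cap H}\deg_z(v)$. If $\Pr[Z\ge\zeta]\ge n^{-6}$, then with high probability $\textsc{Complete}(x)$ returns at most $4k$ vertices of value at least $\zeta/2$. If $\E Z\ge\OPT/n^5$, one may take $\zeta=\E Z/2$.
\end{lemma}

\noindent{\it Proof:}
For (a), split $W$ into at most $12$ blocks of size at most $\lfloor k/2\rfloor$. Every observation of $\ob W$ lies in a union of two blocks, so subadditivity applies.

For (b), let $T=f(\bigcup_{u\in H}\ob{R+u})$. This union contains every observation of $\ob H$ that meets $R$, so $T\ge Z$. For any $W\supseteq R$, submodularity and monotonicity give
\[
T\le g(W)+\sum_{u\in H}\big(g(W+u)-g(W)\big).
\]
Each greedy step thus closes at least a $1/k$ fraction of the gap to $T$, and the final value is at least $T/2$, as in~\cite{NWF}. The event $|R\setminus H|\le2k$ has probability at least $1/2$ and is independent of $Z$. So each trial succeeds with probability at least $n^{-6}/2$. Finally, $0\le Z\le\OPT$ implies $\Pr[Z\ge\E Z/2]\ge\E Z/(2\,\OPT)$. \qed

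\subsection{Our method: second differences across scales}

Let $R_p$ contain each vertex independently with probability $p$. Given a base set $A$, write $W=A\cup R_p$. For distinct $u,v\notin A$ put $W^\circ=W\setminus\{u,v\}$ and
\[
D_{uv}(p)=\E\big[g(W^\circ+u+v)-g(W^\circ+u)-g(W^\circ+v)+g(W^\circ)\big].
\]
This is the new information in the edge $uv$ minus the redundancy between the other observations at $u$ and at $v$. In Theorem~\ref{thm:lower} the second term masks the first. We show that redundancy can be spent only once as $p$ grows, so at some scale the masking fails.

The method is Algorithm~\ref{alg}. It uses $\Phi(A)=\E\,g(A\cup R_{p_0})$ and a threshold $\delta\ge g(V)/n^4$. Since $0\le g\le n^4\delta$, polynomially many samples estimate all the required expectations within $\delta/(2n^2)$ with high probability, by Hoeffding's inequality. We assume that they do.

\begin{algorithm2e}[th]
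\caption{Summarization via second differences}\label{alg}
\KwData{Sizes $k\le K$, a sampling rate $p_0$, a threshold $\delta$}
\KwResult{A polynomial list of candidate vertex sets}
Set $A=\emptyset$ and $\gamma=\min\{1,kp_0\}$\;
At most $K$ times: if some $u,v$ (possibly equal) have estimated $\Phi(A+u+v)-\Phi(A)\ge\delta$, add them to $A$\;
List $n^6$ independent samples of $A\cup R_{p_0}$\;
\For{every multiple $p$ of $n^{-9}$ in $[0,1]$}{
Compute estimates $\widehat D_{uv}$ of $D_{uv}(p)$, and set $w_{uv}=(\widehat D_{uv}-\delta/n^2)^+$\;
\For{$u\notin A$}{
Set $x_v=\min\{1,\gamma w_{uv}/(4\delta)\}$ for $v\notin A+u$, and $x_v=0$ otherwise\;
List $\textsc{Complete}(x)$\;
}
}
\end{algorithm2e}

\begin{lemma}[Main lemma]\label{lem:main}
Suppose that $n^{-2/3}\le p_0\le\min\{1/4,K/n\}$, and that some $\Lambda\in[e,1/p_0]$ satisfies
\begin{equation}\label{eq:cond}
20\Lambda^2K\delta\le\OPT\qquad\text{and}\qquad\frac{16k\delta}{p_0\ln\Lambda}\le\OPT .
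\end{equation}
With high probability, Algorithm~\ref{alg} lists at least one of the following:
\begin{itemize}
\item[(i)] a set of at most $4K$ vertices with value at least $K\delta/4$;
\item[(ii)] a set of at most $4k$ vertices with value at least $\gamma\,\OPT^2/(72\,\delta k^2)$.
\end{itemize}
\end{lemma}

\noindent{\it Proof:}
\emph{Step 1: the base set.}
Suppose $\Phi(A)\ge K\delta/2$. A sample in line 3 then has value at least $K\delta/4$ with probability at least $K\delta/(4g(V))\ge n^{-4}/4$. Also $|A|\le2K$, and $\Pr[|R_{p_0}|>2K]\le e^{-np_0/3}$ is negligible. So (i) holds.

Assume from now on that $\Phi(A)<K\delta/2$. Each addition in line 2 raises $\Phi$ by at least $\delta/2$, so that line stopped early. Hence
\begin{equation}\label{eq:stop}
\Phi(A+u+v)-\Phi(A)\le2\delta\qquad\text{for all }u,v .
\end{equation}
For distinct $u,v\notin A$ define
\begin{gather*}
m_u(p)=\E\big[g(W+u)-g(W-u)\big],\\
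b_{uv}(p)=\E\,f\big(uv\mid\ob{W^\circ+u}\cup\ob{W^\circ+v}\big),\qquad o_{uv}(p)=b_{uv}(p)-D_{uv}(p).
\end{gather*}
Since $\ob{W^\circ+u}\cap\ob{W^\circ+v}=\ob{W^\circ}$, submodularity gives $o_{uv}\ge0$. It also shows that $b_{uv}$ is nonincreasing in $p$. The left side of \eqref{eq:stop} equals $(1-p_0)m_u(p_0)$ when $u=v$, and is at least $(1-p_0)^2b_{uv}(p_0)$ otherwise. Thus
\begin{equation}\label{eq:small}
m_u(p_0)\le4\delta,\qquad b_{uv}(p)\le4\delta\quad\text{for }p\ge p_0 .
\end{equation}

\emph{Step 2: a scale with little redundancy.}
Sums over $v$ run over $V\setminus(A+u)$. Differentiating the product measure gives $m_u'(p)=\sum_vD_{uv}(p)$. By submodularity,
\begin{equation}\label{eq:row}
p\sum_vb_{uv}(p)=\E\sum_{v\in W\setminus(A+u)}f\big(uv\mid\ob{W+u}\setminus\{uv\}\big)\le\E\,f\big(\ob{W+u}\mid\ob{W-u}\big)=m_u(p).
\end{equation}
Combining these two facts,
\begin{equation}\label{eq:ode}
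0\le\sum_vo_{uv}(p)\le\frac{m_u(p)}p-m_u'(p)=-p\,\frac{d}{dp}\Big(\frac{m_u(p)}p\Big).
\end{equation}
In particular $m_u(p)/p\le4\delta/p_0$ for $p\ge p_0$. Sum \eqref{eq:ode} over $u\in H\setminus A$ and integrate against $dp/p$ over $[p_0,\Lambda p_0]$. The integral is at most $4k\delta/p_0$, and the interval has measure $\ln\Lambda$. By \eqref{eq:cond}, some $p\in[p_0,\Lambda p_0]$ satisfies
\begin{equation}\label{eq:overlap}
\sum_{u\in H\setminus A}\sum_vo_{uv}(p)\le\OPT/4 .
\end{equation}

Fix this $p$. Rounding it to a multiple of $n^{-9}$ changes each $D_{uv}$ by $O(n^{-8}g(V))$, which is less than $\delta/(2n^2)$. So one iteration of line 5 produces weights with
\begin{equation}\label{eq:w}
b_{uv}-o_{uv}-\frac{2\delta}{n^2}\le w_{uv}\le b_{uv}\le4\delta,\qquad\sum_vw_{uv}\le\frac{4\delta}{p_0}.
\end{equation}
Here we used \eqref{eq:small} and \eqref{eq:row}.

\emph{Step 3: the weights dominate a certificate.}
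Keeping each vertex of $R_p$ with probability $p_0/p$ produces $R_{p_0}$. Each observation of $\ob W$ survives this thinning with probability at least $\Lambda^{-2}$. By \eqref{eq:xos}, $\E\,g(W)\le\Lambda^2\Phi(A)$. Let $B=\bigcup_{u\in H}\ob{W+u}$. Then
\[
\E f(B)\le\E\,g(W)+\sum_{u\in H\setminus A}m_u(p)\le\Lambda^2K\delta+4\Lambda k\delta\le\OPT/4 .
\]
Order $\ob H$, and let $z_e$ be the expected marginal value of $e$ given $B$ and the predecessors of $e$. By submodularity, $z$ is a certificate. Its total weight is at least $\OPT-\E f(B)\ge\frac34\OPT$. It is supported on pairs within $H\setminus A$, and $z_{uv}\le b_{uv}$.

Put $y_{uv}=\min\{z_{uv},w_{uv}\}$ on these pairs. Then $y$ is also a certificate, and \eqref{eq:w} gives $y_{uv}\ge z_{uv}-o_{uv}-2\delta/n^2$. By \eqref{eq:overlap}, its total weight is at least $\OPT/2-\delta\ge\OPT/3$.

\emph{Step 4: one neighborhood suffices.}
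By the Cauchy--Schwarz inequality,
\[
\sum_{u\in H\setminus A}\sum_vw_{uv}\deg_y(v)\ \ge\ \sum_{v\in H}\deg_y(v)^2\ \ge\ \frac{4\,\OPT^2}{9k},
\]
where $\deg_y(v)=0$ outside $H$. Choose $u$ whose inner sum is at least $4\,\OPT^2/(9k^2)$. By \eqref{eq:w}, the vector in line 7 has $x_v=\gamma w_{uv}/(4\delta)$ and $\sum_vx_v\le\gamma/p_0\le k$. For the certificate $y$ we obtain
\[
\E Z\ge\frac{\gamma\,\OPT^2}{18\,\delta k^2}\ge\frac{\OPT}{n^5}.
\]
Lemma~\ref{lem:basic}(b) now gives (ii). \qed

\medskip
In both applications below, we run Algorithm~\ref{alg} for every $\delta=2^{-i}g(V)\ge g(V)/n^4$. So we may assume that $\delta$ is within a factor $2$ of a prescribed value in this range.

\begin{theorem}[Summaries of the prescribed size]\label{thm:upper}
For distributions with diminishing returns, a randomized polynomial-time algorithm using objective queries finds, with high probability, a set $U$ with $|U|\le k$ and $g(U)=\Omega(k/n)\cdot\OPT$. If $k\le n^{3/5}$, then moreover
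\[
g(U)=\Omega\!\left(\frac{\Gamma(k^2/n)}{k}\right)\cdot\OPT .
\]
\end{theorem}

\noindent{\it Proof:}
By Lemma~\ref{lem:basic}(a), sets of at most $4k$ vertices suffice. We run two procedures and keep the best such set. Let $\mu=k^2/n$, $a=a(\mu)$ and $\omega=\omega(\mu)$.

The first procedure is $\textsc{Complete}(x)$ with all $x_v=k/n$. By \eqref{eq:xos} there is a certificate of total weight $\OPT$. For it, $\E Z\ge k\,\OPT/(2n)$, which proves the first claim.

Suppose $\mu\le1$, and let $j=\lceil a\rceil$. Then $j\le k$, because $a\le2$ for $k\le n^{1/4}$ and $a\le\ln n$ always. Since $j/\mu\le2\omega$,
\[
\Pr[|R\cap H|=j]\ge(\mu/j)^je^{-2\mu}\ge e^{-2}(2\omega)^{-(a+1)}\ge\frac1{2e^2n^4}.
\]
Given this event, $R\cap H$ is a uniform $j$-subset of $H$. So $Z$ has conditional mean at least $j\,\OPT/(2k)$, and it is at least $j\,\OPT/(4k)$ with conditional probability at least $j/(4k)$. Lemma~\ref{lem:basic}(b) gives value $\Omega(a/k)\OPT$.

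If $\mu>1$, then $a\le\mu\ln n$. In either case it remains to attain $\Omega(\mu\ln n/k)\OPT=\Omega(k\ln n/n)\OPT$. We may assume $k\ge n^{2/5}$, since otherwise $\mu\ln n\le1/2\le a$.

The second procedure is Algorithm~\ref{alg}, with
\[
K=k,\qquad p_0=\frac kn,\qquad\Lambda=n^{1/10},\qquad\frac{\OPT\ln n}{320\,n}\le\delta\le\frac{\OPT\ln n}{160\,n}.
\]
For $n^{2/5}\le k\le n^{3/5}$ these values satisfy the hypotheses of Lemma~\ref{lem:main}. Outcome (i) has value $\Omega(k\ln n/n)\OPT$. Outcome (ii) has value
\[
\Omega\Big(\frac{\min\{1,n/k^2\}}{\ln n}\Big)\OPT=\Omega\Big(\frac{n^{-1/5}}{\ln n}\Big)\OPT ,
\]
which is more than required because $k\ln n/n\le n^{-2/5}\ln n$. \qed

\begin{theorem}[Enlarged summaries]\label{thm:cover}
For distributions with diminishing returns and $0<\varepsilon\le1/2$, a randomized polynomial-time algorithm using objective queries finds, with high probability, a set $U$ with
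\[
|U|=O\big(kn^{1/3}\log(1/\varepsilon)\big)\qquad\text{and}\qquad g(U)\ge(1-\varepsilon)\OPT .
\]
\end{theorem}

\noindent{\it Proof:}
Let $q=\lceil n^{1/3}\rceil$ and $K=qk$. If $K\ge n$, return $V$. Otherwise $k\le q^2$. We first show how to find a nonempty $T$ with $|T|\le4K$ and
\begin{equation}\label{eq:density}
g(T)\ge c_0\,\frac{|T|}{K}\,\OPT
\end{equation}
for an absolute constant $c_0>0$.

If $k\le q$, the best pair of vertices has value at least $\OPT/k^2\ge\OPT/K$. If $k>q$, apply Lemma~\ref{lem:main} with
\[
p_0=1/q,\qquad\Lambda=e,\qquad\frac{\OPT}{400K}\le\delta\le\frac{\OPT}{200K}.
\]
Its hypotheses hold because $np_0\le q^2\le K$, and we have $\gamma=1$. Outcome (i) has value at least $\delta/16$ per vertex. Outcome (ii) has value $\Omega(q/k^2)\OPT$ per vertex, and $q/k^2\ge1/K$ because $k\le q^2$. So among the candidates of size at most $4K$, the one with the largest value per vertex satisfies \eqref{eq:density}.

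We iterate, starting from $U=\emptyset$. The residual objective $T\mapsto g(U\cup T)-g(U)$ has the same form as $g$: condition $f$ on $\ob U$, and merge the edges from each vertex $v$ to $U$ into the observation $\{v\}$. Both operations preserve monotonicity and submodularity. The residual optimum is at least $\OPT-g(U)$.

While this deficit is positive, adding a set $T$ that satisfies \eqref{eq:density} for the residual objective multiplies the deficit by at most $\exp(-c_0|T|/K)$. Stop when the added sets have total size at least $(K/c_0)\ln(1/\varepsilon)$, or when no progress is made. There are at most $n$ rounds, and the last one adds at most $4K$ vertices. \qed

\begin{corollary}[Optimal ratios]\label{cor:main}
Consider randomized polynomial-time algorithms with objective queries and $O(1)$-local queries, on data with conditionally independent observations.
\begin{itemize}
\item[(a)] For each $2\le k\le n^{3/5}$, the optimal approximation ratio is $\Theta\big(k/\Gamma(k^2/n)\big)$.
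\item[(b)] In the worst case over all $k$, it is $\Theta\big(\sqrt{n\ln\ln n}/\ln n\big)$.
\item[(c)] In the worst case over $k$, the enlargement $K/k$ needed to retain half of $\OPT$ is $O(n^{1/3})$ and $\Omega(n^{1/3}/\ln n)$.
\end{itemize}
The constants in the lower bounds depend on the degree of the polynomial and on the locality.
\end{corollary}

\noindent{\it Proof:}
Part (a) combines Theorems~\ref{thm:lower} and~\ref{thm:upper}.

For (b), note that $\Gamma(k^2/n)/k=a/k+k\ln n/n$. If $k\le\sqrt n/\ln n$, this is at least $\ln n/(2\sqrt n)$. Otherwise $a\ge\ln n/(4\ln\ln n)$, and it is at least $2\sqrt{a\ln n/n}\ge\ln n/\sqrt{n\ln\ln n}$. For $k>n^{3/5}$, the guarantee $k/n$ is larger still. At $k=\lfloor\sqrt{n/\ln\ln n}\rfloor$ we have $a\le\ln n/\ln\ln n$, so both terms are $O(\ln n/\sqrt{n\ln\ln n})$.

For (c), the upper bound is Theorem~\ref{thm:cover}. For the lower bound, take $k=\lceil n^{1/3}\rceil$ and $K\le n^{2/3}$. Then $\Gamma(kK/n)=O(\ln n)$, so Theorem~\ref{thm:lower} forces $K=\Omega(k^2/\ln n)$. \qed

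\section{Limitations of the OT approach}\label{sec:ot}

An OT parameter pair consists of a probability distribution $\rho_0$ on $V$ and nonnegative costs on the edges of the complete graph. Let $\mathcal W(U)$ be the least cost of a flow that carries $\rho_0$ to a distribution supported in $U$. An \emph{OT summary} of size $k$ is a $k$-set minimizing $\mathcal W$. Information monotonicity, as defined in~\cite{NMS}, asks that lower cost correspond exactly to higher information. We rule out a much weaker property.

\begin{definition}[Approximate information monotonicity]
A parameter pair is \emph{$\lambda$-information monotone at size $k$} for a data distribution if $\mathcal W(U)\le\mathcal W(U')$ implies $g(U)\ge g(U')/\lambda$ for all $k$-sets $U,U'$.
\end{definition}

\begin{theorem}[Power and limitations of OT compression]\label{thm:ot}
\leavevmode
\begin{itemize}
\item[(a)] For all $t,r$ there is $c'>0$ with the following property. Let $2\le k\le n^{3/5}$, and let a randomized rule compute a parameter pair from $n^t$ objective and $r$-local queries. There is a distribution with conditionally independent observations for which, with probability at least $1/2$, the pair is not $\lambda$-information monotone at size $k$ for any $\lambda<c'k/\Gamma(k^2/n)$.
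\item[(b)] For distributions with diminishing returns, a single parameter pair, independent of $k$, can be computed in randomized polynomial time from objective queries so that, with high probability, its OT summaries meet the guarantees of Theorem~\ref{thm:upper} for all $k$ simultaneously.
\end{itemize}
\end{theorem}

\noindent{\it Proof:}
For (a), minimizing $\mathcal W$ requires no further queries, so Theorem~\ref{thm:lower} applies to the resulting OT summary $U$. By Markov's inequality, $g(U)\le\OPT\cdot\Gamma(k^2/n)/(c'k)$ with probability at least $1/2$, where $1/c'=2ct(t+r)$. A $\lambda$-information monotone pair would give $g(U)\ge\OPT/\lambda$.

For (b), compute the sets $U_2,U_4,U_8,\dots$ of Theorem~\ref{thm:upper} for the sizes $2,4,8,\dots$. List their vertices in this order without repetition, followed by all remaining vertices. Let $\rho_0$ decrease strictly along the list, and let all costs be $1$. Then $\mathcal W(U)=1-\rho_0(U)$, so the OT summary of size $k$ consists of the first $k$ vertices.

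This summary contains $U_j$, where $j$ is the largest power of two with $2j-2\le k$. We have $k/4\le j\le k$. By Lemma~\ref{lem:basic}(a), the optimum for size $j$ is at least $1/144$ of the optimum for size $k$. Finally, $\Gamma$ is increasing and $\Gamma(\mu/16)\ge\Gamma(\mu)/16$. So the guarantee for size $j$ implies the one for size $k$ up to a constant factor. \qed

\section{Conclusion}

Exact access to the information content of every induced subgraph yields an approximation ratio of $\Theta(\sqrt{n\log\log n}/\log n)$ for supervised graph summarization, and no better. Retaining a constant fraction of the optimum costs a factor $n^{1/3+o(1)}$ in the size of the summary. One mechanism governs both the lower and the upper bounds: redundancy can conceal informative edges, but it has to be paid for at each scale. Optimal transport neither escapes these bounds nor worsens the attainable ratio.

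\medskip
{\bf Looking ahead.}
It remains open whether a polynomial lower bound holds when the information of arbitrary sets of edges may be queried, or when edges must be binary indicators. For $k>n^{3/5}$ we have not determined the ratio up to a constant factor. The case of a constant compression ratio $k/n$ is of particular practical interest.

\begin{thebibliography}{99}

\bibitem{NMS} S.~Neshatfar, A.~Magner, and S.~Yasaei Sekeh, ``Promise and limitations of supervised optimal transport-based graph summarization via information theoretic measures,'' arXiv:2305.07138, 2023.

\bibitem{GJ} V.~K. Garg and T.~Jaakkola, ``Solving graph compression via optimal transport,'' in \emph{NeurIPS}, 2019.

\bibitem{KG} A.~Krause and C.~Guestrin, ``Near-optimal nonmyopic value of information in graphical models,'' in \emph{UAI}, 2005.

\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions I,'' \emph{Mathematical Programming}, vol.~14, 1978.

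\bibitem{NW} G.~L. Nemhauser and L.~A. Wolsey, ``Best algorithms for approximating the maximum of a submodular set function,'' \emph{Mathematics of Operations Research}, vol.~3, 1978.

\bibitem{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige, and A.~Vijayaraghavan, ``Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph,'' in \emph{STOC}, 2010.

\bibitem{Man} P.~Manurangsi, ``Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph,'' in \emph{STOC}, 2017.

\bibitem{CHK} M.~Charikar, M.~Hajiaghayi, and H.~Karloff, ``Improved approximation algorithms for label cover problems,'' \emph{Algorithmica}, vol.~61, 2011.

\bibitem{DM} I.~Dinur and P.~Manurangsi, ``ETH-hardness of approximating 2-CSPs and directed Steiner network,'' arXiv:1805.03867, 2018.

\bibitem{MSV} V.~Mirrokni, M.~Schapira, and J.~Vondr\'ak, ``Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions,'' in \emph{ACM EC}, 2008.

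\bibitem{HS} T.~Horel and Y.~Singer, ``Maximization of approximately submodular functions,'' in \emph{NeurIPS}, 2016.

\bibitem{DGS} A.~Downie, B.~Gharesifard, and S.~L. Smith, ``Submodular maximization with limited function access,'' arXiv:2201.00724, 2022.

\bibitem{SF} Z.~Svitkina and L.~Fleischer, ``Submodular approximation: sampling-based algorithms and lower bounds,'' \emph{SIAM Journal on Computing}, vol.~40, 2011.

\bibitem{FKP} U.~Feige, G.~Kortsarz, and D.~Peleg, ``The dense $k$-subgraph problem,'' \emph{Algorithmica}, vol.~29, 2001.

\bibitem{KNN} G.~Kalai, E.~Nevo, and I.~Novik, ``Bipartite rigidity,'' \emph{Transactions of the American Mathematical Society}, vol.~368, 2016.

\bibitem{ISN} M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{IEEE Globecom}, 1987.

\end{thebibliography}

\end{document}
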